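# Asymptotic Normality of Functional Autoregressive Predictors under Data-Driven Regularization, up to Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction in a functional autoregressive (FAR) model rests on a regularized inverse of the autocovariance operator. The available central limit theorems require deterministic tuning parameters and a number of principal components below a small power of the sample size $n$. This paper removes these restrictions for the Tikhonov–truncation Yule–Walker predictor in FAR($p$) models with independent innovation scores. After normalization by its leverage, the predictor is asymptotically normal for every data-driven rule whose truncation level diverges and whose Tikhonov parameter vanishes. The truncation level may reach any fixed fraction of $n$ below one. Under polynomial eigenvalue decay it may reach the full rank of the sample. We also determine the asymptotic variance over this whole range. For eigenvalues regularly varying with index $-a$, the error of the unregularized predictor has a Gaussian limit whose covariance is $a-1$ times that of the innovations. The customary normalization is correct for all tunings exactly when $a=2$.

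## 1 Introduction

Curves recorded one after another, such as daily pollution profiles or segments of a sensor signal, are usually dependent. The functional autoregressive model of Bosq (2000) describes this dependence by bounded operators on a Hilbert space. Its Yule–Walker equation is ill-posed, so estimators truncate or shrink the spectrum of the sample autocovariance operator. Confidence statements then require a limit law that is valid for the regularization actually used.

Mas (2007) proved such a law for spectral truncation in FAR(1), with $k_n=o(n^{1/4}/\log n)$ components. Niu, Zhao, Chen and Wang (2025, Theorem 3) treated FAR($p$) and added a Tikhonov parameter $\alpha_n$, subject to

$$k_n^{5/2}(\log k_n)^2=o(n^{1/2}),\qquad \alpha_n=O(\lambda_{k_n}^2n^{-1/2}).\tag{1}$$

For independent regression data, see Cardot, Mas and Sarda (2007), Crambes and Mas (2013), and Yeon, Dai and Nordman (2023). The last of these normalize by the leverage of the new covariate, as we do. More recently, Mas and Roche (2026) obtained minimax risk bounds for ridge prediction in FAR(1), and Zhao (2026) studied a data-driven Tikhonov estimator.

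These limit theorems leave out much of what is done in practice. The first condition in (1) allows fewer than $n^{1/5}$ components. The second makes every shrinkage factor equal to $1-O(n^{-1/2})$, so the penalty has no first-order effect. Moreover, the tuning is deterministic, although cross-validation is the recommended way to choose it.

This paper makes three contributions. First, we prove asymptotic normality with neither condition in (1), including when $k_n$ is proportional to $n$ and when the fit interpolates. Second, the tuning parameters may be arbitrary functions of the estimation sample. Third, we compute the variance for regularly varying spectra and determine exactly when the normalization of Niu et al. remains valid. The price is independence of the innovation scores and a tail condition on the eigenvalues, so our assumptions and theirs are not nested. On the other hand, we need neither distinct nor convex eigenvalues.

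The variance formula has precedents for independent data. Green and Romanov (2024) derived the risk of principal component regression in proportional dimension, using the overlap formula of Ledoit and Péché (2011) for the variance. The constant $a-1$ is known as a ridgeless excess risk (Mallinar et al., 2022; Cheng and Montanari, 2024). In those models the noise is exogenous. Here the noise generates the design, and our main step is to separate the two uniformly over all truncation levels.

Section 2 describes the model and Section 3 the estimator. Section 4 states the results, and Section 5 concludes. The appendices contain the proofs.

## 2 Preliminaries

### 2.1 Notations

Let $\mathcal H$ be a real, separable, infinite-dimensional Hilbert space. We write $x\otimes y=\langle x,\cdot\rangle y$. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_S$, the Euclidean norm is $|\cdot|$, and $\preceq$ is the order of quadratic forms. A scalar added to an operator stands for that multiple of the identity. "W.h.p." means with probability tending to one. The positive constants $c,C$ do not depend on $n$ and may change from line to line.

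### 2.2 Functional Autoregressive Model in Hilbert Space

Consider the centered stationary process

$$X_t=\rho_1X_{t-1}+\dots+\rho_pX_{t-p}+\varepsilon_t=\rho Y_{t-1}+\varepsilon_t,$$

where the $\rho_j$ are bounded, $\rho=(\rho_1,\dots,\rho_p)$, $Y_t=(X_t,\dots,X_{t-p+1})\in\mathcal H^p$, and the $\varepsilon_t$ are i.i.d. With the companion operator $\Phi$, we have $Y_t=\Phi Y_{t-1}+(\varepsilon_t,0,\dots,0)$.

The covariance operators of $X_t$, $\varepsilon_t$ and $Y_t$ are $C_0$, $C_\varepsilon$ and $D=\sum_j\lambda_j\nu_j\otimes\nu_j$, with $\lambda_1\ge\lambda_2\ge\cdots$. Throughout, $G$ is a centered Gaussian element of $\mathcal H$ with covariance $C_\varepsilon$.

## 3 The Yule–Walker Estimation

Given $X_1,\dots,X_n$, put $N=n-p$ and

$$\hat D=\frac1N\sum_{t=p+1}^nY_t\otimes Y_t,\qquad \hat E=\frac1N\sum_{t=p+1}^nY_{t-1}\otimes X_t .$$

Let $(\hat\lambda_j,\hat\nu_j)$ be the ordered eigenpairs of $\hat D$. The estimator of Niu et al. is

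$$\hat\rho=\hat E\hat D^\dagger,\qquad \hat D^\dagger=\sum_{j\le k_n}\frac{f_j}{\hat\lambda_j}\,\hat\nu_j\otimes\hat\nu_j,\qquad f_j=\frac{\hat\lambda_j^2}{\hat\lambda_j^2+\alpha_n}1_{\{j\le k_n\}}.\tag{2}$$

As in their paper, the predictor is $\hat\rho Y_*$ with $Y_*=Y_{n+p}$, which depends on the estimation sample. Define

$$\hat t_n=\sum_{j\le k_n}f_j^2,\qquad \hat\ell_n=\sum_{j\le k_n}f_j^2\,\frac{\langle Y_*,\hat\nu_j\rangle^2}{\hat\lambda_j}.$$

The first quantity is their empirical normalization. The second is the leverage of $Y_*$. Under the conditions below, $\hat\lambda_{k_n}>0$ w.h.p.

## 4 Asymptotic Results

### 4.1 Model Assumptions

**Assumption 1.** $\varepsilon_t=\sum_j\sqrt{\tau_j}\,z_{tj}e_j$, where $(e_j)$ is an orthonormal basis and $\tau_1\ge\tau_2\ge\dots>0$ is summable. The $z_{tj}$ are independent, with mean zero, variance one and $\mathbb Ez_{tj}^4\le M$.

**Assumption 2.** $\|\Phi^{j_0}\|<1$ for some $j_0\ge1$.

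**Assumption 3.** (i) $\sum_{j>k}\lambda_j=O(k\lambda_k)$. (ii) $\limsup_j\lambda_{\lceil\theta j\rceil}/\lambda_j<1$ for every $\theta>1$.

**Assumption 4.** $\mathbb E\|C_0^{-1/2}\rho Y_0\|^2<\infty$.

Assumption 1 covers all nondegenerate Gaussian innovations, and it makes $D$ injective. Assumption 3 is a weak form of the inequalities in Lemma 5.2 of Mas (2007). It allows multiple eigenvalues, and it covers polynomial and exponential decay.

Assumption 4 says that the coefficients of determination of the principal component scores of $X_1$, given the past, are summable. It holds whenever $\rho$ has finite rank, because $\rho D\rho^*\preceq C_0$. It also holds when $C_0^{-1/2}\rho$ is bounded, which is the smoothness condition of Mas (2007). Assumptions 3 and 4 both follow from those of Mas and Roche (2026).

We call $K=K_n$ *admissible* if either

- $K=\lfloor(1-\delta)N\rfloor$ for a fixed $\delta\in(0,1)$, or
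- $K=N$ and $\inf_j\lambda_{2j}/\lambda_j>0$.

Since $\hat D$ has rank at most $N$, the bound $k_n\le K$ is no restriction in the second case.

### 4.2 Asymptotic Normality

**Theorem 1.** *Let Assumptions 1–4 hold and let $K$ be admissible. Let $k_n\in\{1,\dots,K\}$ and $\alpha_n\ge0$ be any measurable functions of $X_1,\dots,X_n$ such that $k_n\to\infty$ and $\alpha_n\to0$ in probability. Then $\hat t_n\to\infty$ in probability, both $\hat\ell_n/\hat t_n$ and $\hat t_n/\hat\ell_n$ are $O_P(1)$, and the following hold.*

*(i) In $\mathcal H$,*
$$\sqrt{n/\hat\ell_n}\,\big(\hat\rho Y_*-\rho\hat D\hat D^\dagger Y_*\big)\xrightarrow{d}G .$$

*(ii) Put $\hat\mu=\max(\hat\lambda_{k_n},\sqrt{\alpha_n})$ and*
$$b(\mu)=\min\Big\{\mu^2\sum_j\frac{\|\rho\nu_j\|^2}{\lambda_j+\mu},\ \sum_j\min(\lambda_j,\mu)\Big\}.$$
*If $n\,b(\hat\mu)=o_P(\hat t_n)$, then*
$$\sqrt{n/\hat\ell_n}\,\big(\hat\rho Y_*-\rho Y_*\big)\xrightarrow{d}G .$$

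*(iii) If $\hat t_n=o_P(n)$, then $\hat\ell_n/\hat t_n\to1$ in probability.*

The condition in (ii) is an undersmoothing condition, which a risk-minimizing rule need not meet. The first expression in $b$ is the ridge bias term of Mas and Roche (2026). The condition is automatic when $n=O_P(\hat t_n)$, since $\hat\mu\to0$. For Hilbert–Schmidt $\rho$, it follows from $n\hat\mu/\hat t_n\to0$, which involves only observable quantities.

**Remark 1.** Suppose the tuning is deterministic and satisfies (1). Lemma B.2 gives $\max_{j\le k_n}(1-f_j)=O_P(n^{-1/2})$. Hence $\hat D\hat D^\dagger$ may be replaced by the empirical projector $\hat\Pi_{k_n}$, and $\hat\ell_n$ by $k_n$ or by the population version of $\hat t_n$. Under our assumptions this recovers Theorem 3(i) of Niu et al. Their parts (ii) and (iii) then follow from their two bias assumptions.

**Remark 2.** The proofs of (i) and (iii) apply to any data-driven weights satisfying

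$$1\ge f_1\ge\dots\ge f_K\ge f_{K+1}=0,\qquad \hat t_n\xrightarrow{P}\infty,\qquad \max_j jf_j=O_P(\hat t_n).\tag{3}$$

The residuals of a nearly interpolating fit do not estimate $C_\varepsilon$, so we use a pilot fit. Let $\tilde\rho$ be (2) with $\lfloor\sqrt N\rfloor$ components and no penalty. Let $\tilde C$ be the empirical second-moment operator of $X_{t+1}-\tilde\rho Y_t$, $p<t<n$. For $u\in(0,1)$, let $\tilde c_u$ be the $u$-quantile of the norm of a centered Gaussian element with covariance $\tilde C$.

**Corollary 1.** *Under the conditions of Theorem 1(ii),*
$$\mathbb P\big\{\|\hat\rho Y_*-\rho Y_*\|\le\tilde c_u(\hat\ell_n/n)^{1/2}\big\}\to u.$$

### 4.3 The Asymptotic Variance

Suppose that, for some $a\in(1,\infty]$,

$$\lambda_{\lceil\theta j\rceil}/\lambda_j\to\theta^{-a}\quad\text{for all }\theta>1.\tag{4}$$

This implies Assumption 3, and $K=N$ is admissible if $a<\infty$. Exponential decay corresponds to $a=\infty$.

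Put $\omega_\infty(u)=(1-u)^{-2}$. For $a<\infty$, define $\omega_a$ parametrically, with $\phi\in(0,\pi)$, by

$$1-u=\frac1\pi\Big\{\phi-(a-1)\frac{\sin\phi\,\sin(\phi/a)}{\sin(\phi-\phi/a)}\Big\},\qquad \omega_a(u)=\frac{\sin^2(\phi-\phi/a)}{\sin^2(\phi/a)}.\tag{5}$$

Appendix E shows that $\phi\mapsto u$ is a decreasing bijection onto $(0,1)$. Thus $\omega_a$ extends to a positive continuous function on $[0,1]$, with $\omega_a(0)=1$ and $\omega_a(1)=(a-1)^2$.

**Theorem 2.** *Under the hypotheses of Theorem 1 and (4),*
$$\hat\ell_n=\{1+o_P(1)\}\sum_jf_j^2\,\omega_a(j/N).$$
*For $a<\infty$, $\int_0^1\omega_a(u)\,du=a-1$.*

**Corollary 2.** *Under the same hypotheses:*

*(i) $\hat\ell_n/\hat t_n\to1$ in probability if and only if $a=2$ or $\hat t_n=o_P(n)$.*

*(ii) If $a<\infty$, $k_n=N$ and $\alpha_n=0$, then $\hat\rho Y_*-\rho Y_*\xrightarrow{d}\sqrt{a-1}\,G$.*

*(iii) If $a=\infty$, $k_n/n\to u\in(0,1)$ and $\alpha_n=0$, then $\hat\rho Y_*-\rho Y_*\xrightarrow{d}\sqrt{u/(1-u)}\,G$.*

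**Example.** Take a stable model in $L^2([0,1],\mathbb R^d)$ with finite-rank kernels, whose innovation coordinates are independent Brownian motions or bridges. The simulation designs of Niu et al. have such kernels and innovations. Lemma A.1(a) and the min–max principle give $\lambda_j\sim(pd/\pi j)^2$, so $a=2$. Their normalization $\sqrt{n/\hat t_n}$ is therefore correct for every tuning in Theorem 1, including interpolation.

## 5 Conclusion

With the leverage as normalization, the Yule–Walker predictor is asymptotically normal along the regularization path, and the point on the path may be chosen from the data. The tuning affects only the bias and a scalar variance factor. The proof uses independence of the innovation scores in an essential way, and we do not know how far this assumption can be weakened.

## Appendix A. Auxiliary Results

Assumptions 1–4 are in force. We shift time by $p$, so that

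$$\hat D=\frac1N\sum_{t=1}^NY_t\otimes Y_t,\qquad \hat E=\frac1N\sum_{t=0}^{N-1}Y_t\otimes X_{t+1},\qquad Y_*=Y_{N+p}.$$

Define $\mathbf Y:\mathcal H^p\to\mathbb R^N$ by $(\mathbf Y\beta)_t=N^{-1/2}\langle Y_t,\beta\rangle$, so $\hat D=\mathbf Y^*\mathbf Y$. Define $\mathbf Z$ likewise from $Z_t=(\varepsilon_t,\dots,\varepsilon_{t-p+1})$, whose covariance is $D_\varepsilon=\operatorname{diag}(C_\varepsilon,\dots,C_\varepsilon)$. Put

$$H_\mu=\mathbf Y(\hat D+\mu)^{-1}\mathbf Y^*,\qquad d(\mu)=\sum_j\frac{\lambda_j}{\lambda_j+\mu},\qquad \Pi_l=\sum_{j\le l}\nu_j\otimes\nu_j .$$

For a sequence $z$ of independent standardized variables with fourth moments at most $M$, expanding the powers gives

$$\operatorname{Var}\langle z,Az\rangle\le C\|A\|_S^2,\qquad \mathbb E\langle z,x\rangle^4\le(M+3)|x|^4.\tag{A.1}$$

By Assumption 3(i), $s_k=\sum_{j\ge k}\lambda_j$ satisfies $s_{k+1}\le(1-c/k)s_k$. Since $j\lambda_j\le2s_{\lceil j/2\rceil}$, we obtain

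$$j\lambda_j\le C(k/j)^c\,k\lambda_k\quad(j\ge k),\qquad d(\lambda_k)\le Ck.\tag{A.2}$$

**Lemma A.1.** *(a) For each $\eta\in(0,1/2]$ there is a closed subspace $\mathcal M\subset\mathcal H^p$ of finite codimension on which*
$$\big|\|D^{1/2}\beta\|-\|D_\varepsilon^{1/2}\beta\|\big|\le\eta\|D_\varepsilon^{1/2}\beta\|.$$
*Moreover, w.h.p., $|(\mathbf Y-\mathbf Z)\beta|\le\eta\|D_\varepsilon^{1/2}\beta\|$ for all $\beta\in\mathcal M$.*

*(b) We have $Y_t=\sum_{h\ge0}\sum_jz_{t-h,j}D^{1/2}\chi_{hj}$, where*
$$\sum_{h,j}\chi_{hj}\otimes\chi_{hj}=I,\qquad \Big\|\sum_j\chi_{hj}\otimes\chi_{hj}\Big\|\le Ce^{-ch}.$$
*The numbers $\kappa_m=\sum_{h\ge m}\sum_j\|\chi_{hj}\|^2=\mathbb E\|D^{-1/2}\Phi^mY_0\|^2$ are finite for $m\ge p$ and tend to zero.*

*Proof.* (a) Let $(c_j,g_j)$ be the eigenpairs of $C_0$. Let $\mathcal M$ consist of the vectors whose $p$ blocks are orthogonal to $g_1,\dots,g_r$. Put $w_t=\sum_{j>r}\langle\rho Y_{t-1},g_j\rangle^2/c_j$. By Assumption 4, $\mathbb Ew_0\to0$ as $r\to\infty$.

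For $x\perp g_1,\dots,g_r$, Cauchy–Schwarz gives $\langle\rho Y_{t-1},x\rangle^2\le w_t\langle x,C_0x\rangle$. As $C_0=C_\varepsilon+\rho D\rho^*$, it follows that on $\mathcal M$

$$\langle Y_t-Z_t,\beta\rangle^2\le W_t\|D_\varepsilon^{1/2}\beta\|^2,\qquad W_t=\frac{w_t+\dots+w_{t-p+1}}{1-\mathbb Ew_0}.\tag{A.3}$$

Choose $r$ large, so that $\mathbb EW_0<\eta^2$. Taking expectations gives the first claim, and the ergodic theorem gives the second.

(b) Put $\psi_{hj}=\sqrt{\tau_j}\,\Phi^h(e_j,0,\dots,0)$. Then $D=\sum\psi_{hj}\otimes\psi_{hj}$ and $\Phi D\Phi^*\preceq D$. Recall that $AA^*\preceq D$ implies $A=D^{1/2}T$ for a contraction $T$ (Douglas' lemma). Hence $\psi_{hj}=D^{1/2}\chi_{hj}$ with $\sum\chi_{hj}\otimes\chi_{hj}=I$, and $\Phi D^{1/2}=D^{1/2}T$. It follows that $\chi_{hj}=T^h\chi_{0j}$ and
$$T^mT^{*m}=\sum_{h\ge m}\sum_j\chi_{hj}\otimes\chi_{hj}.$$
If $\kappa_p<\infty$, then $\|T^m\|^2\le\kappa_m\to0$, and submultiplicativity gives geometric decay.

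Now $\kappa_p$ is the squared Hilbert–Schmidt norm of $\mathbb E[\,\cdot\mid\varepsilon_s,s\le-p]$ on the $L^2$-closure of $\{\langle Y_0,\beta\rangle\}$. Take $\eta=1/2$. The closed subspace generated by $\beta\in\mathcal M$ has finite codimension and an orthonormal basis $\langle Y_0,\beta_i\rangle$ with $\beta_i\in\mathcal M$. By (A.3), $\sum_i\langle Y_0-Z_0,\beta_i\rangle^2\le4W_0$. The conditional expectation annihilates $Z_0$, so $\kappa_p<\infty$. ∎

Let $y_{tj}=\lambda_j^{-1/2}\langle Y_t,\nu_j\rangle$, and define
$$S_l=\Big(\frac1N\sum_ty_{ti}y_{tj}\Big)_{i,j\le l},\qquad \Delta_l=(D+\lambda_l)^{-1/2}(\hat D-D)(D+\lambda_l)^{-1/2}.$$
Note that $\|S_l-I\|_S\le2\|\Delta_l\|_S$.

**Lemma A.2.** *We have $\mathbb E\|\Delta_l\|_S^2\le Cl^2/N$ and $\operatorname{Var}(\operatorname{tr}S_l)\le Cl$. For each fixed $A$,*
$$\max_{l\le AN}\frac{\|\Delta_l\|_S^2}{l\sqrt{l/N}}=O_P(1).\tag{A.4}$$
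*There is $\Gamma=O_P(1)$ such that, for all $l$ and $\mu$,*
$$\sum_{j>l}\hat\lambda_j\le\operatorname{tr}\{(I-\Pi_l)\hat D\}\le\Gamma l\lambda_l,\qquad \operatorname{tr}H_\mu\le\Gamma\{d(\mu)+1\}.\tag{A.5}$$

*Proof.* By Lemma A.1(b), $(y_{tj})_{t\le N}$ is the image of the score array under a map of rank at most $N$ and norm at most $\sum_hCe^{-ch}$. By (A.1), each entry of $S_l$ has variance at most $C/N$. Thus $\mathbb E\|\Delta_l\|_S^2\le Cd(\lambda_l)^2/N$. Since $\|\Delta_l\|_S$ is nondecreasing in $l$, summing over dyadic $l$ gives (A.4).

Each $\sum_{j\le l}y_{tj}^2$ is the quadratic form of a rank-$l$ projector. Its variance is therefore at most $Cl$, and so is that of its time average. Summing over dyadic $l$ gives $\sup_l\operatorname{tr}S_l/l=O_P(1)$.

Summation by parts against $\min(\lambda_j,\lambda_l)$ now bounds $\operatorname{tr}\{(I-\Pi_l)\hat D\}$. The first inequality in (A.5) is Ky Fan's principle. Finally, $\operatorname{tr}H_\mu\le l+\sum_{j>l}\hat\lambda_j/\mu$, and $\lambda_l\le\mu$ for $l=\lceil2d(\mu)\rceil$. ∎

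The next lemma is an instance of the small-ball method of Koltchinskii and Mendelson (2015).

**Lemma A.3.** *Let $x_1,\dots,x_l$ be independent centered elements of a Hilbert space, with common trace-class covariance $\Sigma$ and $\mathbb E\langle x_i,\beta\rangle^4\le(M+3)\langle\beta,\Sigma\beta\rangle^2$. Let $\Lambda$ be deterministic, positive and boundedly invertible. For some $C_*=C_*(M)\ge1$, with probability at least $1-C_*/l$,*
$$\Sigma\preceq\frac{C_*}{l}\Big\{\sum_ix_i\otimes x_i+\operatorname{tr}(\Sigma\Lambda^{-1})\,\Lambda\Big\}.$$

*Proof.* Let $\psi(x)=\min(|x|,1)$. By the Paley–Zygmund inequality, $\mathbb E\psi(\langle x_i,\beta\rangle)\ge3c_0(M)$ when $\langle\beta,\Sigma\beta\rangle=1$. Put
$$\Xi=\sup_{\langle\beta,\Lambda\beta\rangle\le R^2}\frac1l\sum_i\{\mathbb E\psi(\langle x_i,\beta\rangle)-\psi(\langle x_i,\beta\rangle)\}.$$
Symmetrization and contraction give $\mathbb E\Xi\le2R\{\operatorname{tr}(\Sigma\Lambda^{-1})/l\}^{1/2}$. Choose $R$ to make this bound equal to $c_0$. The Efron–Stein inequality gives $\operatorname{Var}\Xi\le1/l$. On $\{\Xi\le2c_0\}$, every $\beta$ with $\langle\beta,\Sigma\beta\rangle=1$ satisfies either $\langle\beta,\Lambda\beta\rangle>R^2$ or $l^{-1}\sum_i\langle x_i,\beta\rangle^2\ge c_0^2$. ∎

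## Appendix B. The Empirical Spectrum

Let $L$ be the cyclic lag operator on $\mathbb R^N$. For $\gamma\ge0$ and a deterministic $\mu=\mu_N>0$, let $q_\gamma\in(0,1)$ solve

$$\Psi_\gamma(q):=q+\frac1N\sum_j\frac{q\lambda_j}{(q+\gamma)\lambda_j+\mu}=1 .$$

Note that $\Psi_\gamma'\ge1$. The first lemma uses the resolvent method for the Marchenko–Pastur equation (Silverstein and Bai, 1995). Related results for lagged designs are in Liu, Aue and Paul (2015) and Loubaton and Mestre (2017).

**Lemma B.1.** *Fix $\gamma\in(0,1]$, suppose $d(\mu)=O(N)$, and put $\Lambda=\gamma D+\mu$. For each fixed integer $h$,*
$$\begin{aligned}N^{-1}\operatorname{tr}\{\mathbf Y(\hat D+\Lambda)^{-1}\mathbf Y^*L^h\}&=(1-q_\gamma)1_{\{h=0\}}+o_P(1),\\ N^{-1}\operatorname{tr}\{D(\hat D+\Lambda)^{-1}\}&=q_\gamma^{-1}-1+o_P(1).\end{aligned}\tag{B.1}$$

*Proof. Step 1: white noise.* We first replace $(\mathbf Y,D)$ by $(\mathbf Z^\circ,D_\varepsilon)$, where $\mathbf Z^\circ$ is $\mathbf Z$ with time indices taken modulo $N$. Put
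$$w_j=\frac{\tau_j}{\gamma\tau_j+\mu}\le\frac1\gamma,\qquad \Psi^\circ(q)=q+\frac pN\sum_j\frac{w_jq}{1+w_jq}.$$
By Lemma A.1(a) and the min–max principle, replacing $D$ by $D_\varepsilon$ changes $d(\mu')$ by at most $C\eta\,d(\mu')+C_\eta$, for every $\mu'$ and $\eta$. Hence $\sum_jw_j=O(N)$, and the root $q^\circ$ of $\Psi^\circ=1$ satisfies $q^\circ\ge c$ and $q^\circ-q_\gamma\to0$.

Let $z_j=(z_{tj})_{t=1}^N$ and $V_j=N^{-1/2}[z_j,Lz_j,\dots,L^{p-1}z_j]$. The identity minus the hat matrix in (B.1) is now
$$R=\Big(I+\sum_jw_jV_jV_j^*\Big)^{-1}.$$
Let $R_j$ omit the $j$th term, and put $Q_j=V_j^*R_jV_j$. The nuclear norm of $R_j-R$ is at most $\min(p,w_j\|V_j\|_S^2)$. So Efron–Stein gives $\operatorname{Var}(N^{-1}\operatorname{tr}RL^h)\le C/N$. Together with (A.1), this yields
$$\mathbb E\|Q_j-\bar Q\|^2\le C/N,\qquad \bar Q=\big(N^{-1}\operatorname{tr}\{L^{-i}(\mathbb ER)L^{i'}\}\big)_{0\le i,i'<p}.$$

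By cyclic invariance, $\mathbb ER$ commutes with $L$. Let $x\in\mathbb C^N$ be a unit eigenvector of $L$, and let $q_x$ be the corresponding eigenvalue of $\mathbb ER$. Since $RV_j=R_jV_j(I+w_jQ_j)^{-1}$,
$$1=q_x+\sum_jw_j\,\mathbb E\,x^*R_jV_j(I+w_jQ_j)^{-1}V_j^*x .$$
The vectors $V_j^*x$ and $V_j^*R_jx$ have $L^4$-norm $O(N^{-1/2})$. Therefore replacing each $Q_j$ by $\bar Q$ costs $O(N^{-1/2})$ in total, and $\mathbb Ex^*R_jx=q_x+O(1/N)$.

For deterministic $A$, we have $\mathbb E(V_jAV_j^*)x=N^{-1}(v_x^*Av_x)x$, where $v_x\in\mathbb C^p$ has entries of modulus one. Thus, uniformly in $x$,
$$1=q_x\Big\{1+\frac1N\sum_jw_j\,v_x^*(I+w_j\bar Q)^{-1}v_x\Big\}+O(N^{-1/2}).$$
Let $q_-$ and $q_+$ be the extreme eigenvalues of $\mathbb ER$, so $q_-\preceq\bar Q\preceq q_+$. Choosing $x$ to attain them gives
$$\Psi^\circ(q_+)\le1+O(N^{-1/2}),\qquad \Psi^\circ(q_-)\ge1-O(N^{-1/2}).$$
Hence $\|\mathbb ER-q^\circ\|\to0$, which proves the first formula. By Schur complementation, the second normalized trace equals $N^{-1}\sum_jw_j\operatorname{tr}(I+w_jQ_j)^{-1}$. This is $1/q^\circ-1+o_P(1)$.

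*Step 2: transfer.* Let $\iota$ be the inclusion of $\mathcal M\cap\ker(\mathbf Z-\mathbf Z^\circ)$ into $\mathcal H^p$. This subspace has codimension at most some $r=r(\eta)$. With $A=\hat D+\Lambda$, replace $A^{-1}$ by $A_\iota^{-1}=\iota(\iota^*A\iota)^{-1}\iota^*$. This subtracts a positive operator of rank at most $r$, and changes the two traces by at most $r$ and $r/\gamma$. Furthermore,
$$\langle x,(I-\mathbf YA_\iota^{-1}\mathbf Y^*)x\rangle=\min_{\beta\in\operatorname{ran}\iota}\{|x-\mathbf Y\beta|^2+\langle\beta,\Lambda\beta\rangle\}.$$
The same statements hold for $(\mathbf Z^\circ,D_\varepsilon)$.

By Lemma A.1(a), w.h.p. the two objective functions agree within a factor $1+O(\eta)$. So do the restricted forms of $A$ (take $x=0$) and those of $D$ and $D_\varepsilon$. The normalized traces thus differ by $O(\eta)+o_P(1)$. Let $\eta\to0$. ∎

**Lemma B.2.** *For admissible $K$, there are constants for which the event*
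$$\Omega=\{D\preceq C(\hat D+\lambda_K),\ \ \hat\lambda_k\ge c\lambda_k\text{ for all }k\le K\}$$
*holds w.h.p. If $\lambda_K=O(\mu)$, then (B.1) also holds with $\gamma=0$, and $q_0$ is bounded away from zero.*

*Proof.* First let $K=\lfloor(1-\delta)N\rfloor$, and put $K'=\lfloor(1-\delta/2)N\rfloor$.

*Step 1.* Take $\mu=A\lambda_{K'}$, with $A$ so large that $d(\mu)\le(1-\delta/3)N$. Let $\hat D_{(1)}$ be the empirical covariance of the first $N_1=\lfloor(1-\delta/4)N\rfloor$ vectors, and put $\Lambda=\hat D_{(1)}+\gamma D+\mu$. For this subsample, $1-q_\gamma\le d(\mu)/N_1$. Lemma B.1 therefore gives $\operatorname{tr}(D\Lambda^{-1})\le C_1N$ w.h.p., with $C_1$ independent of $\gamma$.

Fix $m$ with $\kappa_m\le1/(16C_*)$. For $i\le l=\lfloor(N-N_1)/m\rfloor$, put $t_i=N_1+im$ and $x_i=Y_{t_i}-\Phi^mY_{t_i-m}$. These vectors are i.i.d. and independent of $\Lambda$. Their covariance lies between $\frac{15}{16}D$ and $D$. The ergodic theorem, applied to $\|D^{-1/2}\Phi^mY_{t_i-m}\|^2$, gives w.h.p.
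$$\frac1l\sum_ix_i\otimes x_i\preceq\frac{2N}l\hat D+\frac1{4C_*}D .$$
Apply Lemma A.3 conditionally on $\Lambda$. We obtain $D\preceq C_2(\hat D+\gamma D+\mu)$, with $C_2$ independent of $\gamma$. A small $\gamma$ now gives $D\preceq C(\hat D+\lambda_{K'})$.

*Step 2.* Apply Lemma B.1 with $\mu=\gamma\lambda_{K'}$. Then
$$1-q_\gamma\ge\frac{K'}N\,\frac{q_\gamma}{q_\gamma+2\gamma},$$
which forces $q_\gamma\le2\delta/3$ for small fixed $\gamma$ and large $N$. Thus, w.h.p.,
$$(1-3\delta/4)N\le\operatorname{tr}H_\mu\le K+N\hat\lambda_K/\mu .$$
So $\hat\lambda_K\ge c\lambda_{K'}$, and $D\preceq C(\hat D+\hat\lambda_K)$. The min–max principle gives $\lambda_k\le2C\hat\lambda_k$ for $k\le K$.

*Step 3.* Let $K=N$. Step 1 with $\delta=1/2$ and $\inf\lambda_{2j}/\lambda_j>0$ give $D\preceq C(\hat D+\lambda_N)$. It remains to show $\hat\lambda_N\ge c\lambda_N$.

Take $\mathcal M$ for $\eta=1/2$, of codimension $r$, and an integer $A\ge C_*(r+3)$. Let $\mathsf Z=N^{-1/2}(z_{tj})_{t\le N,\,j\le AN}$. Lemma A.3, applied to the vectors $z_j$ with $\Sigma=\Lambda=I$, gives $\mathsf Z\mathsf Z^*\succeq r+2$ w.h.p.

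For $b\in\mathbb R^{AN}$, put $\beta(b)=(\sum_jb_j\tau_j^{-1/2}e_j,0,\dots,0)$, so that $\mathbf Z\beta(b)=\mathsf Zb$. Let $P$ project onto $\{b:\beta(b)\in\mathcal M\}$. By (A.1), $\|\mathsf Z(I-P)\|_S^2\le r+1$ w.h.p. Then $|P\mathsf Z^*x|\ge1$ for every unit vector $x$. For $b=P\mathsf Z^*x/|P\mathsf Z^*x|$,
$$\langle x,\mathbf Y\beta(b)\rangle\ge1/2,\qquad \|\beta(b)\|\le\tau_{AN}^{-1/2}.$$
Hence $\hat\lambda_N\ge\tau_{AN}/4\ge c\lambda_{pAN+r}\ge c\lambda_N$. The middle inequality follows from Lemma A.1(a) and the min–max principle.

*Step 4.* Let $\lambda_K=O(\mu)$. On $\Omega$, $\operatorname{tr}D(\hat D+\mu)^{-1}\le Cd(\mu)\le CN$. By (B.1), $q_\gamma\ge c$ for large $N$, with $c$ independent of $\gamma$. Since $1\le\Psi_0(q_\gamma)\le1+\gamma/q_\gamma$, we get $|q_\gamma-q_0|\le C\gamma$. Also
$$\hat D+\mu\preceq\hat D+\gamma D+\mu\preceq(1+C\gamma)(\hat D+\mu).$$
Let $N\to\infty$ and then $\gamma\to0$. ∎

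Write $\hat D_k^{-1}=\sum_{j\le k}\hat\lambda_j^{-1}\hat\nu_j\otimes\hat\nu_j$. On $\Omega$,

$$\hat D_k^{-1}\preceq C(\hat D+\lambda_k)^{-1}\preceq C'(D+\lambda_k)^{-1}\qquad(k\le K).\tag{B.2}$$

The next lemma replaces eigenvalue gaps. Put $\bar K=N$ if $K=N$, and $\bar K=\lfloor(1-\delta/2)N\rfloor$ otherwise. Fix $\eta\in(0,1/10)$. In the second case, also require $(1+\eta)^4(1-\delta)<1-\delta/2$. Given a deterministic $k_*\to\infty$, consider the grid
$$k_g=\min\{N,\lfloor K(1+\eta)^{3-g}\rfloor\},\qquad g=0,1,\dots,$$
restricted to $k_g\ge k_*/2$. Let $\mathcal N(x)=\#\{j:\hat\lambda_j>x\}$.

**Lemma B.3.** *Every subsequence has a further subsequence along which the following holds. There are constants $\gamma,c,C>0$ and deterministic $\mu_g\ge c\lambda_{\bar K}$ with $d(\mu_g)\le Ck_g$ such that, eventually with probability at least $1-\eta$,*
$$(1-\eta)k_g\le\mathcal N((1+\gamma)\mu_g)\le\mathcal N(\mu_g)\le(1+\eta)k_g\quad\text{for all }g.\tag{B.3}$$
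*On this event, both counts equal $N$ when $k_g=N$.*

*Proof.* Write $k=k_g$. First try $\mu_g=\lambda_k$. On a subspace of codimension at most $\|\Delta_k\|_S^2/\gamma^2$,
$$(1-\gamma)D-\gamma\lambda_k\preceq\hat D\preceq(1+\gamma)D+\gamma\lambda_k .$$
By Assumption 3(ii), for small $\gamma$ and all large $k$,
$$(1-\gamma)\lambda_{\lceil(1-\eta/2)k\rceil}>(1+2\gamma)\lambda_k,\qquad (1+\gamma)\lambda_{\lfloor(1+\eta/2)k\rfloor}<(1-\gamma)\lambda_k .$$
By (A.4), there is $\delta_0>0$ such that, with probability at least $1-\eta/2$, the codimension is below $\eta k/4$ for all $k\le\delta_0N$. The min–max principle gives (B.3) for these $k$.

Finitely many indices $g$ remain, and $\gamma$ may be decreased. If $k=N$, take a small multiple of $\lambda_N$ and use Lemma B.2. Otherwise $k/N\to u$, with $0<u<\lim\bar K/N$. Define $\sigma$ by $d(\sigma)=k$. Then $\sigma\ge\lambda_{2k}$, and $k\ge\bar K\lambda_{\bar K}/(\lambda_{\bar K}+\sigma)$ gives $\sigma\ge c\lambda_{\bar K}$.

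Along a subsequence, the measures
$$\pi_N=\frac1N\sum_j\frac{\lambda_j}{\lambda_j+\sigma}\,\delta_{\lambda_j/\sigma}$$
converge on $[0,\infty]$ to a measure $\pi_\infty$ of mass $u$. Splitting the sum at $j=AN$ and using (A.2) gives $\pi_N[0,x]\le Ax+CA^{-c}$. So $\pi_\infty\{0\}=0$.

For $\mu=s\sigma$ with $s>0$, $q_0$ converges to the unique positive solution $q(s)$ of
$$1-q=\int\frac{q(1+w)}{qw+s}\,\pi_\infty(dw).$$
The functions $1$ and $1/(x+s)$, $s>0$, span a dense subspace of $C[0,\infty]$, by Stone–Weierstrass. Hence, by Lemma B.2, $N^{-1}\sum_{j\le N}\delta_{\hat\lambda_j/\sigma}$ converges weakly in probability to a deterministic law $F$ on $[0,\infty]$. Its Stieltjes transform $m(z)=\int(x-z)^{-1}F(dx)$ satisfies $s\,m(-s)=q(s)$. By analytic continuation,
$$z=-\frac1{m(z)}+\int\frac{1+w}{1+w\,m(z)}\,\pi_\infty(dw),\qquad \operatorname{Im}z>0.$$

Suppose $F$ has an atom at $x\in(0,\infty)$. Then $m(x+\mathrm iv)\sim\mathrm iF\{x\}/v$ as $v\downarrow0$. The integrand stays bounded and tends to $1_{\{w=0\}}$. This gives $x=\pi_\infty\{0\}=0$, a contradiction.

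Finally, $q(1-u)=1-u$, which implies $F\{\infty\}\le u\le F(0,\infty]$. By continuity, some $x_0\in(0,\infty)$ satisfies $|F(x_0,\infty]-u|<\eta u/2$. Take $\mu_g=x_0\sigma$ and $\gamma$ small. ∎

## Appendix C. Separating the Noise from the Design

Let $\tilde\varepsilon_t=\varepsilon_{t+1}$ for $t<N$, and let $\tilde\varepsilon_N$ be an independent copy of $\varepsilon_0$. Let $\xi_i\in\mathbb R^N$ collect the standardized $i$th scores of $\tilde\varepsilon_1,\dots,\tilde\varepsilon_N$. Define
$$B_k=D^{1/2}\hat D_k^{-1}\mathbf Y^*,\qquad P_k=\mathbf Y\hat D_k^{-1}\mathbf Y^*.$$
On $\Omega$, for $k\le K$, $P_k$ is a projector of rank $k$, $B_k=B_KP_k$, and $\|B_K\|\le C$.

Fix a finite set $\mathcal I$ of indices. Replace all scores $z_{tj}$ with $j\in\mathcal I$ by independent copies $z'_{tj}$, and mark the resulting objects with a prime. The process $Y'$ has the law of $Y$. Its scores generate a σ-field $\mathcal F'$ independent of $(\xi_i)_{i\in\mathcal I}$. By Lemma A.1(b),

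$$\mathbf Y-\mathbf Y'=\mathbf WD^{1/2},\qquad \mathbf W=N^{-1/2}\sum_{j\in\mathcal I}\sum_{h\ge0}\chi_{hj}\otimes w_{hj},\tag{C.1}$$

where $w_{hj}=(z_{t-h,j}-z'_{t-h,j})_{t=1}^N$. In particular, $\mathbb E\|\mathbf W\|_S\le C$.

**Lemma C.1.** *Let $\Xi_i=\max_{k\le K}|P_k\xi_i|^2/k$. Then $\mathbb E(\Xi_i1_\Omega)\le C$, uniformly in $i$ and $N$.*

*Proof.* Take $\mathcal I=\{i\}$, and put $\zeta_j=\lambda_j^{-1/2}\langle\mathbf Y'^*\xi_i,\nu_j\rangle$. By (B.2) and (C.1), on $\Omega$,
$$|P_k\xi_i|^2\le C\|\mathbf W^*\xi_i\|^2+C\sum_j\min(1,\lambda_j/\lambda_k)\,\zeta_j^2 .$$
Each $\langle w_{hi},\xi_i\rangle$ is a martingale sum of variance $2N$, so $\mathbb E\|\mathbf W^*\xi_i\|^2\le C$.

We have $\mathbb E\zeta_j^2=1$. Conditioning on $\mathcal F'$ and using Lemma A.2 gives, for $l\le2N$,
$$\operatorname{Var}\sum_{j\le l}\zeta_j^2\le C\,\mathbb E\|S_l'\|_S^2+\operatorname{Var}(\operatorname{tr}S'_l)\le Cl.$$
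Summing over dyadic $l$ yields $\mathbb E\max_{l\le N}l^{-1}\sum_{j\le l}\zeta_j^2\le C$. Summation by parts then handles the terms $j\le N$. By (A.2), the remaining terms, divided by $k$, are at most $C(N\lambda_N)^{-1}\sum_{j>N}\lambda_j\zeta_j^2$. This bound is free of $k$ and has bounded mean. ∎

Put $J_\mu=(\hat D+\mu)^{-1}\mathbf Y^*$.

**Lemma C.2.** *Let $\mu_g$ be as in Lemma B.3. Fix $s>0$ and $i\in\mathcal I$, and write $\xi=\xi_i$, $\mu=s\mu_g$. Uniformly in $g$,*
$$\|D^{1/2}(J_\mu-J'_\mu)\|_S+\|D^{1/2}(J_\mu-J'_\mu)\xi\|+\big|\langle\xi,H_\mu\xi\rangle^{1/2}-\langle\xi,H'_\mu\xi\rangle^{1/2}\big|=o_P(\sqrt{k_g}).$$
*Also $\langle\xi,H_\mu\xi\rangle+\langle\xi,H'_\mu\xi\rangle=O_P(k_g)$ uniformly in $g$.*

*Proof.* Work on $\Omega\cap\Omega'$, defined with $\bar K$, and drop the subscript $\mu$. Since $\mu J'=\mathbf Y'^*(I-H')$,
$$(\hat D+\mu)(J-J')=D^{1/2}\mathbf W^*(I-H')-\mathbf Y^*\mathbf WD^{1/2}J'.$$
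The first quantity is therefore at most $C\|\mathbf W\|_S$. Moreover,
$$\|(\hat D+\mu)^{1/2}(J-J')\xi\|\le C\|\mathbf W^*(I-H')\xi\|+|\mathbf WD^{1/2}J'\xi|.\tag{C.2}$$
Up to a constant, the right side bounds the second quantity. It also bounds the third, by the triangle inequality and the identity $\langle\xi,H\xi\rangle=|\mathbf YJ\xi|^2+\mu\|J\xi\|^2$.

On $\Omega'$, $\mathbb E(\langle\chi_{hj},D^{1/2}J'\xi\rangle^2\mid\mathcal F')\le C\|\chi_{hj}\|^2$. By (C.1) and Cauchy–Schwarz, the last term of (C.2) has bounded mean on $\Omega'$.

Next, the conditional mean of $\langle w_{hj},(I-H')\xi\rangle$ given $\mathcal F'$ is
$$-1_{\{j=i\}}\sum_{t\le N-h-1}H'_{t+h+1,\,t}.$$
Its modulus is at most $|\operatorname{tr}H'L^{h+1}|+h+1$. By (A.1), the deviation from this mean has $L^2$-norm at most $C\sqrt N$. The sum of the three quantities is thus at most
$$R_g+CN^{-1/2}\sum_{h\ge1}e^{-ch}|\operatorname{tr}H'L^h|,\qquad\text{where }\mathbb E(R_g1_{\Omega'})\le C.$$

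Since $\sum_gk_g^{-1/2}\to0$, we have $\max_gR_g/\sqrt{k_g}=o_P(1)$. For $k_g\le\delta_1N$, use $|\operatorname{tr}H'L^h|\le\operatorname{tr}H'$ and (A.5). The second term is then at most $C\Gamma'\sqrt{\delta_1k_g}$. For each of the finitely many other $g$, it is $o_P(\sqrt N)$, by (B.1) with $\gamma=0$ and dominated convergence. Let $\delta_1\to0$.

For the last claim, $\langle\xi,H'\xi\rangle$ has conditional mean $\operatorname{tr}H'$ and conditional variance at most $C\operatorname{tr}H'$. Apply (A.5) and Chebyshev's inequality over the grid. The first claim transfers the bound to $H$. ∎

**Proposition C.3.** *For fixed $i,i'$ and any deterministic $k_*\to\infty$,*
$$\max_{k_*\le k,l\le K}\frac{\big|\langle B_k\xi_i,B_l\xi_{i'}\rangle-1_{\{i=i'\}}\operatorname{tr}(B_k^*B_l)\big|}{\sqrt{kl}}\xrightarrow{P}0,$$
$$\max_{k_*\le k\le K}\ \sup_{h,j}\frac{|\langle B_k\xi_i,\chi_{hj}\rangle|}{\sqrt k}\xrightarrow{P}0 .$$

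*Proof.* Take $\mathcal I=\{i,i'\}$, and let $\xi$ stand for either vector. Fix $\eta$ and pass to a subsequence from Lemma B.3. Work on the event where Lemma B.2 (with $\bar K$) and (B.3) hold for both $Y$ and $Y'$. Its probability is at least $1-2\eta-o(1)$.

Let $\varphi$ vanish on $[0,1]$, equal one on $[1+\gamma,\infty)$, and be linear in between. Put
$$\tilde P_g=\varphi(\mathbf Y\mathbf Y^*/\mu_g),\qquad \tilde B_g=B_{\bar K}\tilde P_g .$$
By (B.3), $\tilde P_g\preceq P_{\bar K}$ and $|\operatorname{tr}\tilde P_g-k_g|\le\eta k_g$.

*Step 1: smooth filters.* The functions $(1+x)/(x+s)$, $s>0$, span a dense subspace of $C[0,\infty]$. So for any $\eta'>0$ there is a finite sum with
$$\Big|\frac{\varphi(x)}x-\sum_r\frac{c_r}{x+s_r}\Big|\le\frac{\eta'}{1+x}.$$
For every $v\in\mathbb R^N$, it follows that
$$\Big\|\Big(\tilde B_g-\sum_rc_rD^{1/2}J_{s_r\mu_g}\Big)v\Big\|^2\le C\eta'^2\langle v,H_{\mu_g}v\rangle,$$
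$$\Big|\Big\langle v,\Big(\tilde P_g-\sum_rc_rH_{s_r\mu_g}\Big)v\Big\rangle\Big|\le\eta'\langle v,H_{\mu_g}v\rangle,$$
with $C$ independent of $\eta'$. The primed versions hold as well. Apply Lemma C.2 and (A.5), and let $\eta'\to0$. Uniformly in $g$,
$$\|\tilde B_g-\tilde B_g'\|_S+\|(\tilde B_g-\tilde B'_g)\xi\|=o_P(\sqrt{k_g}),\qquad \langle\xi,(\tilde P_g-\tilde P'_g)\xi\rangle=o_P(k_g).\tag{C.3}$$

*Step 2: independent noise.* Condition on $\mathcal F'$. On the primed part of our event, $\tilde B'_g$ and $\tilde P'_g$ have bounded norm and rank at most $2k_g$. By (A.1),
$$\operatorname{Var}\langle\tilde B'_g\xi_i,\tilde B'_{g'}\xi_{i'}\rangle\le C\sqrt{k_gk_{g'}},\qquad \operatorname{Var}\langle\xi,\tilde P_g'\xi\rangle\le Ck_g,$$
$$\mathbb E\sum_{h,j}\langle\tilde B'_g\xi,\chi_{hj}\rangle^4\le C\|\tilde B_g'\|^2\|\tilde B'_g\|_S^2\le Ck_g .$$
Use Markov's inequality, $\sum_gk_g^{-1/2}\to0$ and (C.3). Both assertions of the proposition follow for the operators $\tilde B_g$. We also obtain, uniformly in $g$,
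$$|\langle\xi,\tilde P_g\xi\rangle-k_g|\le\{\eta+o_P(1)\}k_g.\tag{C.4}$$

*Step 3: sharp truncation.* For $k_*\le k\le K$, choose $g\ge3$ with $k_{g+1}<k\le k_g$. The operators $P_k$ and $\tilde P_g$ are diagonal in the same basis. By (B.3), at every index where they differ, $\tilde P_{g-3}$ equals one and $\tilde P_{g+3}$ equals zero. Here we use $(1-\eta)(1+\eta)^2>1$. Hence
$$(P_k-\tilde P_g)^2\preceq\tilde P_{g-3}-\tilde P_{g+3}.$$
Since $B_k-\tilde B_g=B_{\bar K}(P_k-\tilde P_g)$, (C.4) gives
$$\|B_k-\tilde B_g\|_S^2+\|(B_k-\tilde B_g)\xi\|^2\le\{C\eta+o_P(1)\}k .$$
This constant depends only on the bound for $\|B_{\bar K}\|$, and not on $\eta$. The same is true of the bound $\|\tilde B_g\|_S^2+\|\tilde B_g\xi\|^2\le\{C+o_P(1)\}k$.

Both maxima are therefore at most $C\sqrt\eta+o_P(1)$ on our event. The initial subsequence and $\eta$ were arbitrary, which completes the proof. ∎

## Appendix D. Proofs of Theorem 1 and Corollary 1

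We work on $\Omega$. Let $\mathcal G$ be generated by $(\varepsilon_t)_{t\le N}$ and $\tilde\varepsilon_N$. The weights are $\mathcal G$-measurable.

**Step 1: the weights satisfy (3).** They are nonincreasing. Also $f_j\to1$ in probability for each fixed $j$, because $\hat\lambda_j\ge c\lambda_j$. So $\hat t_n\to\infty$.

By (A.5), $\hat\lambda_{2j}\le\Gamma\lambda_j$. With (A.2), this gives $\hat\lambda_j/\hat\lambda_l\le O_P(1)\,l/j$, uniformly in $l\le K$ and $j\ge l$. Let $l$ be the first index with $f_l<1/2$, so that $l\le4\hat t_n+1$. Either $l=k_n+1$, or $\hat\lambda_l^2<\alpha_n$ and $f_j\le\hat\lambda_j/\hat\lambda_l$ for $j\ge l$. In both cases (3) follows.

Put $\theta_k=f_k-f_{k+1}\ge0$, and
$$B=D^{1/2}\hat D^\dagger\mathbf Y^*=\sum_k\theta_kB_k,\qquad v=\|B\|_S^2=\sum_k(f_k^2-f_{k+1}^2)\|B_k\|_S^2.\tag{D.1}$$
Then $\|B\|\le C$ and, by (3),
$$\sum_k\theta_k\sqrt k\le\sum_jf_j/\sqrt j=O_P(\hat t_n^{1/2}).\tag{D.2}$$

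**Step 2: the size of $v$.** Clearly $\|B_k\|_S^2\le Ck$. For $l=Ak$, with $A$ an integer,
$$\sqrt k=\|\mathbf Y\hat D_k^{-1/2}\|_S\le\|\mathbf Y\Pi_l\hat D_k^{-1/2}\|_S+(\Gamma l\lambda_l/\hat\lambda_k)^{1/2}.$$
By (A.2), the last term is at most $(C\Gamma A^{-c}k)^{1/2}$. For large $A$ it is below $\sqrt k/2$ for all $k\le K$, with probability as close to one as desired.

The square of the first term on the right is at most $\|S_l\|_S\|B_kB_k^*\|_S\le C\|S_l\|_S\|B_k\|_S$. By (A.4), $\|S_l\|_S=O_P(\sqrt k)$ uniformly. Hence $\max_{k\le K}k/\|B_k\|_S^2=O_P(1)$. So $v/\hat t_n$ and $\hat t_n/v$ are both $O_P(1)$.

Furthermore, (B.2) and (A.4) give, uniformly in $k\le K$,
$$\big|\|B_k\|_S^2-k\big|=\big|\operatorname{tr}\hat D_k^{-1}(D-\hat D)\big|\le C\sqrt k\,\|\Delta_k\|_S=O_P(1)\,k(k/N)^{1/4}.\tag{D.3}$$
Summation by parts and (3) yield
$$v/\hat t_n-1=O_P\{(\hat t_n/N)^{1/4}\}.\tag{D.4}$$

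**Step 3: the leverage.** By Lemma A.1(b),
$$Y_*=\sum_{h<p}\sum_jz_{N+p-h,j}D^{1/2}\chi_{hj}+D^{1/2}U,\qquad U=D^{-1/2}\Phi^pY_N.\tag{D.5}$$
The scores in the sum are independent of $\mathcal G$. The vector $U\in\mathcal H^p$ is $\mathcal G$-measurable, and its law does not depend on $N$. Thus, for every bounded $\mathcal G$-measurable operator $A$,
$$\mathbb E(\|AY_*\|^2\mid\mathcal G)\le(1+\|U\|^2)\|AD^{1/2}\|_S^2.\tag{D.6}$$

Now
$$\hat\ell_n=|\mathbf Y\hat D^\dagger Y_*|^2=\Big|\sum_{h<p}\sum_jz_{N+p-h,j}B^*\chi_{hj}+B^*U\Big|^2 .$$
Given $\mathcal G$, the squared norm of the double sum has mean $v-O(\kappa_p)$ and variance at most $Cv$. Also $|B^*U|=O_P(1)$. Therefore
$$\hat\ell_n/v\xrightarrow{P}1.\tag{D.7}$$
Together with Step 2, this proves the order of $\hat\ell_n$ and part (iii).

**Step 4: the Gaussian limit.** The model equation gives
$$\hat E-\rho\hat D=\frac1{\sqrt N}\sum_i\sqrt{\tau_i}\,(\mathbf Y^*\xi_i)\otimes e_i+\frac1N\{Y_0\otimes X_1-Y_N\otimes(\rho Y_N+\tilde\varepsilon_N)\}.\tag{D.8}$$
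For $t\in\{0,N\}$, (B.2) gives
$$\|D^{1/2}\hat D^\dagger Y_t\|\le C\|(D+\lambda_K)^{-1/2}Y_t\|=O_P(\sqrt N).$$
By (D.6), $\langle Y_t,\hat D^\dagger Y_*\rangle=O_P(\sqrt N)$. Consequently,
$$\sqrt{N/v}\,(\hat\rho-\rho\hat D\hat D^\dagger)Y_*=\sum_i\sqrt{\tau_i}\,T_ie_i+o_P(1),$$
where, with $a_i=B\xi_i/\sqrt v$,
$$T_i=\sum_{h<p}\sum_jz_{N+p-h,j}\langle a_i,\chi_{hj}\rangle+\langle a_i,U\rangle .$$

Choose a deterministic $k_*\to\infty$ with $k_*=o_P(\hat t_n)$. By Lemma C.1, the terms $k<k_*$ of $\sum_k\theta_kB_k$ contribute $O_P(\sqrt{k_*})$ to $B\xi_i$. They contribute $O(\sqrt{k_*})$ to $B$ in Hilbert–Schmidt norm. For the other terms, use Proposition C.3 and (D.2). Since the proposition is uniform in $k$ and $l$, the randomness of the $\theta_k$ is harmless. We obtain
$$\langle a_i,a_{i'}\rangle\xrightarrow{P}1_{\{i=i'\}},\qquad \sup_{h,j}|\langle a_i,\chi_{hj}\rangle|\xrightarrow{P}0.\tag{D.9}$$

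The $\chi_{hj}$ span a dense subspace, so $\|\Pi_la_i\|\to0$ in probability for each $l$. The bound
$$|\langle a_i,U\rangle|\le\|\Pi_la_i\|\|U\|+\|a_i\|\|(I-\Pi_l)U\|$$
then shows that $\langle a_i,U\rangle=o_P(1)$. Since $\kappa_p<\infty$, (D.9) also gives $\sum_{h\ge p}\sum_j\langle a_i,\chi_{hj}\rangle^2=o_P(1)$.

Thus, given $\mathcal G$, the double sums in $T_1,\dots,T_r$ have covariance matrix tending to the identity. Their largest coefficient tends to zero, and the scores have bounded fourth moments. Lyapunov's theorem, applied conditionally, gives $(T_1,\dots,T_r)\xrightarrow{d}N(0,I_r)$.

Finally, by (D.6),
$$\mathbb E\Big(\sum_{i>r}\tau_iT_i^2\,\Big|\,\mathcal G\Big)\le C(1+\|U\|^2)\frac{(\sum_k\theta_k\sqrt k)^2}{v}\sum_{i>r}\tau_i\Xi_i .$$
The factor before the last sum is $O_P(1)$ and does not depend on $r$. By Lemma C.1, the last sum has mean at most $C\sum_{i>r}\tau_i$ on $\Omega$. Letting $N\to\infty$ and then $r\to\infty$ gives $\sum_i\sqrt{\tau_i}T_ie_i\xrightarrow{d}G$. With (D.7), this proves (i).

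**Step 5: the bias.** Put $R=I-\hat D\hat D^\dagger$. This operator commutes with $\hat D$, and (2) gives $0\preceq R\preceq2\hat\mu(\hat D+\hat\mu)^{-1}$. As $\hat\mu\ge c\lambda_K$, we have $D+\hat\mu\preceq C(\hat D+\hat\mu)$. Therefore
$$RDR\preceq C\hat\mu^2(D+\hat\mu)^{-1},\qquad \|RD^{1/2}\nu_j\|^2\le C\min(\lambda_j,\hat\mu).$$
So $\|\rho RD^{1/2}\|_S^2\le Cb(\hat\mu)$, and (D.6) proves (ii). ∎

**Proof of Corollary 1.** Let $l=\lfloor\sqrt N\rfloor$. By (D.8), (B.2), (A.5) and Lemma C.1,
$$\frac1N\sum_{t=1}^N\|(\tilde\rho-\rho)Y_t\|^2\le C\sum_{j>l}\hat\lambda_j+\frac CN\sum_i\tau_i|P_l\xi_i|^2+O_P(1/N)=o_P(1).$$
By the law of large numbers, $\tilde C\to C_\varepsilon$ in nuclear norm, in probability. The corresponding Gaussian laws then converge. The distribution function of $\|G\|$ is continuous and strictly increasing on $(0,\infty)$, so $\tilde c_u$ converges to its $u$-quantile. Apply Theorem 1(ii). ∎

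## Appendix E. Proofs of Theorem 2 and Corollary 2

For the expansion of $\hat\ell_n$, it suffices to prove that, for $0<u'<u<1$,

$$N^{-1}\big(\|B_{\lfloor uN\rfloor}\|_S^2-\|B_{\lfloor u'N\rfloor}\|_S^2\big)\xrightarrow{P}\int_{u'}^u\omega_a.\tag{E.1}$$

Indeed, $\|B_k\|_S^2$ has bounded increments for $k\le K$, and (D.3) covers small $k/N$. Hence (E.1) gives $\|B_k\|_S^2=\{1+o_P(1)\}\sum_{j\le k}\omega_a(j/N)$ uniformly in $k\le K$. Then apply (D.1) and (D.7).

**The case $a=\infty$.** Put $\sigma=\lambda_{\lfloor uN\rfloor}$. By (4), $d(s\sigma)/N\to u$ for every $s>0$, so $q_0\to1-u$ when $\mu=s\sigma$. By Lemma B.2, for $s=1,2$,
$$N^{-1}\operatorname{tr}H_{s\sigma}\xrightarrow{P}u,\qquad N^{-1}\operatorname{tr}D(\hat D+s\sigma)^{-1}\xrightarrow{P}\frac u{1-u}.$$
Apply the inequality
$$\Big|\frac{1_{\{x>1\}}}x-\frac1{x+1}\Big|\le3\Big(\frac1{x+1}-\frac1{x+2}\Big),$$
and the same inequality multiplied by $x$, to $\hat D/\sigma$. We get $\|B_{\mathcal N(\sigma)}\|_S^2/N\to u/(1-u)$ and $\mathcal N(\sigma)/N\to u$. This proves (E.1).

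**The case $a<\infty$.** By (4), (A.2) and dominated convergence,
$$\frac{d(x\lambda_N)}N\to\int_0^\infty\frac{dy}{1+xy^a}=c_ax^{-1/a}.$$
Put $\sigma=c_a^a\lambda_N$. For $\mu=s\sigma$, we have $q_0\to s/\kappa(s)$, where $\kappa(s)>1$ solves $s=\kappa-\kappa^{1-1/a}$.

As in Lemma B.3, the empirical law of the $\hat\lambda_j/\sigma$ converges to a law $F$ with Stieltjes transform $m(-s)=1/\kappa(s)$. Letting $s\to0$ and $s\to\infty$ shows that $F(0,\infty)=1$. By analytic continuation,
$$z=m^{1/a-1}-m^{-1}.\tag{E.2}$$

Following Ledoit and Péché (2011), define $\varrho_N$ by $\int g\,d\varrho_N=(N\sigma)^{-1}\operatorname{tr}\{Dg(\hat D/\sigma)\}$. By Lemma B.2, $\int(x+s)^{-1}d\varrho_N\to\kappa(s)/s-1$. This limit vanishes as $s\to\infty$. So the finite measures $\varrho_N(dx)/(1+x)$ converge weakly in probability on $[0,\infty)$, to $\varrho(dx)/(1+x)$ say, and
$$\int\frac{\varrho(dx)}{x-z}=-\frac1{z\,m(z)}-1.\tag{E.3}$$

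By (E.2), $m$ and $1/m$ are bounded near compact subsets of $(0,\infty)$. By Stieltjes inversion, $F$ and $\varrho$ are absolutely continuous on $(0,\infty)$. In terms of the almost everywhere defined boundary values of $m$,
$$F(dx)=\frac{\operatorname{Im}m(x)}\pi\,dx,\qquad \frac{\varrho(dx)}x=\frac{F(dx)}{|x\,m(x)|^2}.\tag{E.4}$$

We solve (E.2) in polar coordinates, as Biane does for free stable laws (Bercovici and Pata, 1999, Appendix). Where the density is positive, write $m=e^{\mathrm i\phi}/r$ with $0<\phi<\pi$. The imaginary and real parts of (E.2) give
$$r^{1/a}=\frac{\sin(\phi-\phi/a)}{\sin\phi},\qquad \frac xr=\frac{\sin(\phi/a)}{\sin(\phi-\phi/a)}.$$
Hence
$$x(\phi)=\frac{\sin(\phi/a)}{\sin\phi}\Big\{\frac{\sin(\phi-\phi/a)}{\sin\phi}\Big\}^{a-1}.$$
This function is strictly increasing, because $\sin(b\phi)/\sin\phi$ is increasing for $0<b<1$.

Along this curve, (E.2) gives $m\,dx=d\{\log m-(a-1)m^{1/a}\}$. Taking imaginary parts, the integral of $\pi^{-1}\operatorname{Im}m\,dx$ up to $x(\phi)$ is the expression for $1-u$ in (5). That expression therefore increases strictly from $0$ to $1$. Since $F$ has total mass one, its density is given by this curve almost everywhere on $(x(0+),\infty)$ and vanishes elsewhere.

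Thus $F(x(\phi),\infty)=u$ and $|xm|^{-2}=\omega_a(u)$. The left side of (E.1) is the integral of $x^{-1}$ against $\varrho_N$ between two empirical quantiles, up to mass at the endpoints. The quantiles converge and $\varrho$ has no atoms in $(0,\infty)$. So (E.4) proves (E.1).

Finally, $\kappa(s)=1+as+O(s^2)$ as $s\downarrow0$. By (E.3), $\varrho\{0\}=1$ and
$$\int_0^1\omega_a=\int_{(0,\infty)}\frac{\varrho(dx)}x=\lim_{s\downarrow0}\Big\{\frac{\kappa(s)-1}s-1\Big\}=a-1.\qquad∎$$

**Proof of Corollary 2.** Parts (ii) and (iii) follow from Theorems 1(ii) and 2. For (i), note that
$$\sin(\phi-\phi/a)-\sin(\phi/a)=2\cos(\phi/2)\sin\{(1/2-1/a)\phi\}.$$
So $\omega_2\equiv1$. Together with Theorem 1(iii), this proves sufficiency.

For $a\ne2$, including $a=\infty$, the function $\omega_a-1$ has constant sign. It is bounded away from zero outside any neighborhood of $0$. The indices $j\ge\hat t_n/2$ carry at least half of $\sum_jf_j^2$. On $\{\hat t_n\ge\eta N\}$, Theorem 2 therefore gives $|\hat\ell_n/\hat t_n-1|\ge c(\eta)-o_P(1)$. This proves necessity. ∎
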